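# Near-Linear Time Tree Reconstruction from Sparse Quartet Samples with Adversarial Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Quartet methods estimate a phylogeny on $n$ taxa by merging trees on four taxa. When $n$ is large, only a small random sample of the four-taxon sets can be examined, and some of the inferred quartets are wrong in ways that need not be random. Snir and Yuster showed how to satisfy a $1-\epsilon$ fraction of $\Theta(n^2\log n)$ sampled quartets when the fraction of errors is $O(\epsilon^2)$. It was recently shown that $O(n)$ samples suffice for fixed $\epsilon$ if the errors are independent and uniform.

We allow arbitrary errors at every sample size $m\ge n$. Suppose that $m$ quartets are sampled uniformly from a binary tree, and that an adversary then inserts or deletes $k$ quartets. We give a randomized algorithm, running in time $m(\log m)^{O(1)}$, that with high probability finds a tree within quartet distance $O\big((k+n\log^{O(1)}(2m/n))/m\big)$ of the true one. For $m=o(n^3)$ and $k+n\le m$, this is optimal up to the logarithmic factor, even without a time bound. Consequently, for any assignment of topologies to randomly sampled four-taxon sets, minimum quartet inconsistency can be approximated within a constant factor plus an additive term $n\log^{O(1)}(2m/n)$. Assuming that noisy 3-XOR is hard, the factor cannot be lowered to $1.001$ for $m=n^\alpha$ and any $1<\alpha<3$.

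**keywords:** phylogenetic reconstruction, minimum quartet inconsistency, adversarial errors.

## 1 Introduction

A common way to estimate a large evolutionary tree is to infer many small trees and merge them. For unrooted trees, the smallest useful pieces are *quartets*, which are trees on four taxa. Deciding whether a set of quartets fits one tree is NP-complete [21]. One therefore tries to maximize the number of satisfied quartets (*maximum quartet consistency*, MQC), or to minimize the number of violated ones (*minimum quartet inconsistency*, MQI). When most quartets are correct, approximating MQI is the more demanding task.

On worst case inputs, the ratio $1/3$ that a random tree achieves for MQC is optimal under the Unique Games Conjecture [9]. When all $\binom n4$ quartets are given, MQC has a polynomial time approximation scheme [15], and MQI has been studied through both approximation [11] and parameterized algorithms [17]. Complete inputs, however, are out of reach for large $n$.

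Snir and Yuster [19] proposed to sample the four-taxon sets at random. If an $\eta$ fraction of the sampled quartets are wrong, their algorithm satisfies a $0.425-0.26\eta$ fraction of the input. In [20] they satisfied a $1-\epsilon$ fraction of $m\ge C(\epsilon)n^2\log n$ samples in time $(1/\epsilon)^{O(1/\epsilon)}m$. They also observed that an $O(\epsilon^2)$ fraction of errors can be tolerated, so that the loss is of order $\sqrt\eta$. Arvanitakis, Chatziafratis, Luo and Makarychev [6] recently reduced the sample size to $n\cdot\mathrm{poly}(1/\epsilon)$. They recover the tree itself up to quartet distance $\epsilon$, in time $(1/\epsilon)^{O(1/\epsilon)}\mathrm{poly}(n)$. Their theorem allows random classification noise, in which each quartet is independently replaced by a random wrong topology with a fixed probability below $2/3$.

Errors in inferred quartets are often systematic. A misplaced taxon, or a clade that is hard to resolve, corrupts many quartets in a coordinated way. This paper makes no assumption about the errors other than their number. We show that $(n/\epsilon)\log^{O(1)}(2/\epsilon)$ samples, of which any $\eta$ fraction may be corrupted, suffice to recover the tree up to distance $O(\eta)+\epsilon$ in near-linear time. Thus the loss is linear in $\eta$, the sample size is nearly optimal in both $n$ and $\epsilon$, and the running time has no exponential dependence on $1/\epsilon$.

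### 1.1 Preliminaries

Let $V$ be a set of $n$ taxa. A *tree* has leaf set $V$, and all of its internal vertices have degree 3. It *satisfies* the quartet $ab|uv$ if the path from $a$ to $b$ is disjoint from the path from $u$ to $v$, and *violates* the quartet otherwise. The *quartet distance* $\mathrm{dist}(T,T')$ is the fraction of four-taxon sets on which $T$ and $T'$ induce different quartets.

A *rooting* of a tree is obtained by subdividing an edge and making the new vertex the root. In a rooted tree, a *clade* is the set of leaves below a vertex, and $\mathrm{cl}(a,b)$ denotes the smallest clade containing $a$ and $b$. The rooted tree *displays* the triplet $ab|u$ if $u\notin \mathrm{cl}(a,b)$. A rooted binary tree is determined by its triplets.

A *random design* of size $m$ consists of $m$ independent, uniformly chosen four-taxon sets. A *$k$-corrupted sample* of $T$ is any multiset of quartets obtained by at most $k$ *edits* from the $m$ quartets that $T$ induces on the design. An edit is an insertion or a deletion, so changing a topology costs two edits. This is the nasty noise model of [8], except that we also allow $T$ to be chosen after the design. Our main result is the following.

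**Theorem 1.1.** *There are absolute constants $K,c$ and a randomized algorithm with running time $m(\log m)^{O(1)}$ such that the following holds for all sufficiently large $n$ and all $m\ge n$. With probability at least $1-2^{-n}$, a random design of size $m$ has this property. For every tree $T$, every $k$, and every $k$-corrupted sample $\mathcal Q$ of $T$, the algorithm, given $\mathcal Q$ and $m$, returns with probability at least $1-1/n$ a tree $T^*$ such that*

$$\mathrm{dist}(T,T^*)\le K\,\frac{k+n\log^c(2m/n)}{m}$$

*and $T^*$ violates at most $K(k+n\log^c(2m/n))$ quartets of $\mathcal Q$.*

Suppose that arbitrary topologies are assigned to the sets of the design, and let OPT be the least number of them violated by a tree. The input is then a $2\,\mathrm{OPT}$-corrupted sample of an optimal tree. This gives a statement that assumes no underlying phylogeny.

**Corollary 1.2.** *For the designs of Theorem 1.1 and every assignment of topologies to their sets, the algorithm returns with probability at least $1-1/n$ a tree that violates at most $2K\cdot\mathrm{OPT}+Kn\log^c(2m/n)$ quartets.*

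A guarantee of similar form is known for ranking in the complementary model, where the compared pairs are arbitrary and the errors are random [18].

The constant $K$ is very large, so Theorem 1.1 is informative only when $k/m$ is below a small absolute constant. In particular, it does not replace [6] for random noise of high rate. We show that its error bound is optimal up to the logarithmic factor when $m=o(n^3)$ and $k+n\le m$. We also show that if noisy 3-XOR is hard, then the factor $2K$ cannot be replaced by $1.001$ at any sample size $n^\alpha$ with $1<\alpha<3$.

The algorithm works from the top down. In the current set of taxa it finds a small, nearly pure clade. It uses this clade and an outgroup to order the other taxa along the path between the two, and then recurses on the classes of this order. There are two obstacles. First, almost no pair of taxa is ever compared. We therefore fit the observed comparisons by a rule with a short description, which must then predict the missing ones. Second, one corrupted quartet could do damage on every level of the recursion, at the cost of a logarithmic factor in $k$. We let each quartet serve as a comparison on a constant number of levels only. The information discarded in this way turns out to be bounded by a small fraction of the algorithm's own error.

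Section 2 develops the tools, and Section 3 contains the algorithm and the proof of Theorem 1.1. The lower bounds are proved in Section 4, and Section 5 lists some open problems.

## 2 Short descriptions

Put $d=m/n$, $\lambda=\log(2d)$ and $\nu=n/d$, with logarithms to base 2. We may assume that $d$ exceeds a large constant and that $|\mathcal Q|\le 2m$, since otherwise every tree meets the bounds of Theorem 1.1. The notation $\tilde O$ hides powers of $\log m$.

### 2.1 Simple sets and tree models

The algorithm first orders the four taxa of each input quartet at random. We may thus regard the design as $m$ independent uniform elements of the set $\Omega$ of ordered 4-tuples of distinct taxa. Products of four sets of taxa are always intersected with $\Omega$. Let $p=m/|\Omega|$. For $\mathcal F\subset\Omega$, let $N(\mathcal F)$ be the number of design tuples in $\mathcal F$.

Let $\ell=n\lambda^{c-1}$ and $\Lambda=n\lambda^c$, where $c$ is a sufficiently large constant.

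**Definition 1.** *A subset of $\Omega$ is simple if it is the output of a program of at most $\ell$ bits on a fixed universal machine.*

The next lemma is a form of Occam's razor [7]. It is the only property of the design that we use.

**Lemma 2.1.** *With probability at least $1-4^{-n}$, the following holds for all $0<\zeta\le1$. If $\mathcal F_1,\dots,\mathcal F_r$ are disjoint and the union of every subfamily is simple, then*

$$\sum_i\big|N(\mathcal F_i)-p|\mathcal F_i|\big|\le\zeta\sum_ip|\mathcal F_i|+O(\ell/\zeta).$$

*In particular, each of $\sum_iN(\mathcal F_i)$ and $\sum_ip|\mathcal F_i|$ is at most twice the other plus $O(\ell)$.*

*Proof.* There are fewer than $2^{\ell+1}$ simple sets. By Bernstein's inequality and a union bound, with the stated probability each of them satisfies $|N(\mathcal F)-p|\mathcal F||=O(\sqrt{p|\mathcal F|\ell}+\ell)$. This is at most $\zeta p|\mathcal F|+O(\ell/\zeta)$. Apply this bound to the union of the $\mathcal F_i$ with positive deviation, and to the union of the others. $\square$

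From now on we fix an ordered design with this property. The next lemma uses the tree models of [20] to make $T$ cheap to describe.

**Lemma 2.2.** *For every tree $T$ there are a tree $\tilde T$ and a partition of $V$ into $O(d)$ parts, together described by $O(n\lambda)$ bits, with the following properties. Each part is a singleton or has at most $\nu$ taxa, and is the leaf set of a pendant subtree of $\tilde T$. The trees $T$ and $\tilde T$ agree on every four taxa that lie in different parts.*

*Proof.* If $\nu<4$, use singletons and $\tilde T=T$. Otherwise, root $T$ and scan it from the bottom up. Mark a vertex whenever at least $\nu/2$ of the leaves below it are not yet below a marked vertex. Mark the root as well, and close the marked set under lowest common ancestors. There are $O(d)$ marked vertices. Deleting them leaves $O(d)$ components, each with at most $\nu$ leaves and at most two boundary edges. The parts are the nonempty leaf sets of the components.

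The subtree spanned by three taxa outside a component has no branching vertex inside it. Hence all taxa of the component form the same quartet with these three. Restrict $T$ to one representative of each part, and replace each representative by a caterpillar on its part, in the order of the taxon names. The resulting tree $\tilde T$ has the required properties. $\square$

The tuples with two taxa in one part form a simple set of density $O(1/d)$. Thus $\mathrm{dist}(T,\tilde T)=O(1/d)$, and $\mathcal Q$ is a $(k+O(\ell))$-corrupted sample of $\tilde T$. **We therefore assume that $T=\tilde T$.** A pendant subtree that contains neither end of a path is disjoint from the path, so $T$ has the following property.

**(M)** For every path in a rooting of $T$, all but at most $2\nu$ taxa attach to the path at one of $O(d)$ vertices.

### 2.2 Learning an order with ties

In this subsection, $S$ is a set of $s$ taxa and $(a_i,b_i)$, $1\le i\le M$, are pairs in $S^2$, where $M\le 2m$.

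We use a solver of Lee and Padmanabhan [16, Theorem 1.1]. Its input is $0<\epsilon\le 1/2$ and a symmetric matrix $J$ whose order and number of nonzero entries are at most $L$. In time $L\epsilon^{-3.5}\log^{O(1)}(L/\epsilon)$ it finds, with high probability, a positive semidefinite matrix with diagonal entries at most 1 whose inner product with $J$ is within $\epsilon\sum|J_{ij}|$ of the maximum over such matrices. The solution has the form $\Delta e^P\Delta$, with $\Delta$ diagonal and $P$ sparse. Products of $e^{P/2}$ with a vector are evaluated by polynomial approximation within the same time bound. If polynomial time is enough, any semidefinite programming algorithm may be used instead.

**Lemma 2.3.** *Let $0<\beta\le1$ and $\beta^*=c_1\beta^2$, where $c_1>0$ is a small absolute constant. Let $r_i$ be reals with $\sum|r_i|\le\omega$. Suppose that $\sum r_ix(a_i)y(b_i)\ge\beta\omega$ for some $x,y:S\to[-1,1]$. Then in time $\tilde O((M+s)\beta^{-O(1)})$ we can find, with probability at least $1-m^{-10}$, functions $x,y:S\to\{\pm1\}$ for which this sum is at least $\beta^*\omega$.*

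*Proof.* The solver gives vectors $u_a,v_b$ of length at most 1 with $\sum r_i\langle u_{a_i},v_{b_i}\rangle\ge\beta\omega/2$. We round them by truncation, in the manner of [4]. Take their inner products with a standard Gaussian vector, and truncate these to $[-\tau,\tau]$. For a suitable $\tau=O(\sqrt{\log(2/\beta)})$, truncation changes the expectation of a product of two of them by at most $\beta/4$. Divide by $\tau$, and round independently to signs with these means.

The expected sum is at least $\beta\omega/(4\tau^2)\ge2\beta^*\omega$. Since the sum never exceeds $\omega$, it is at least $\beta^*\omega$ with probability at least $\beta^*$. Repeat $O((\log m)/\beta^*)$ times and keep the best outcome. $\square$

One run of our algorithm makes $n\lambda^{O(1)}$ calls to this lemma. We analyze an idealized run in which no call fails. It differs from the actual run with probability $o(1)$.

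For $\pi:S\to\mathbb Z$, let $W_\pi(a,b)=1$ if $\pi(a)>\pi(b)$, and let $W_\pi(a,b)=-1$ otherwise. The next lemma combines the small factorization norm of order matrices, used for learning in [14], with logistic boosting [12].

**Lemma 2.4.** *Suppose that the pairs have labels $\sigma_i\in\{\pm1\}$, and that for some $\pi$ with $O(d)$ values, $W_\pi$ mislabels at most $\kappa$ of them. Without knowing $\pi$ or $\kappa$, we can find in time $\tilde O(M+s)$ a function $H:S^2\to\{\pm1\}$ that mislabels at most $8\kappa+2M/d$ of them. It is described by $s\lambda^{O(1)}$ bits and can be evaluated in time $\lambda^{O(1)}$.*

*Proof.* Replace the values of $\pi$ by their ranks, written with $j=O(\lambda)$ binary digits. Then $W_\pi=-1+2\sum_{h=1}^jI_h$. Here $I_h(a,b)$ indicates that the first $h-1$ digits of $\pi(a)$ and $\pi(b)$ agree, while their next digits are 1 and 0, respectively. Giving each prefix of length $h-1$ an independent random sign expresses $I_h$ as an average of products $x(a)y(b)$ with values in $\{-1,0,1\}$. Consequently, $\sum r_iW_\pi(a_i,b_i)\ge\omega/2$ implies the hypothesis of Lemma 2.3 with $\beta=1/(4j+2)$.

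Let $\gamma=\beta^*$ and $\tau=\lceil\ln(8d/\gamma^2)\rceil$. We maintain a function $f:S^2\to[-\tau,\tau]$, initially zero. Put

$$t_i=\sigma_if(a_i,b_i),\qquad w_i=\frac1{1+e^{t_i}},\qquad \omega=\sum_i w_i,\qquad \Phi=\sum_i\ln(1+e^{-t_i}).$$

Since $|t_i|\le\tau$, we have $\omega\le\Phi\le(2\tau+2)\omega$. In each round we apply Lemma 2.3 to $r_i=w_i\sigma_i$, add $(\gamma/2)x(a)y(b)$ to $f(a,b)$, and truncate $f$ to $[-\tau,\tau]$.

Suppose that $\omega\ge\max(4\kappa,M/d)$. Then $\sum r_iW_\pi(a_i,b_i)\ge\omega-2\kappa\ge\omega/2$, so the lemma returns a sum of at least $\gamma\omega$. By Taylor's theorem, adding $u\in[-1/2,1/2]$ to $t_i$ raises its term of $\Phi$ by at most $-w_iu+w_iu^2$. The addition therefore lowers $\Phi$ by at least $\gamma^2\omega/4$. The truncation raises $\Phi$ by at most $Me^{-\tau}\le\gamma^2\omega/8$. Thus $\Phi$ is multiplied by at most $1-\gamma^2/(16\tau+16)$.

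Initially $\Phi\le M$, so within $\lambda^{O(1)}$ rounds some $f$ has $\omega<\max(4\kappa,M/d)$. Every pair mislabeled by the sign of this $f$ has $w_i\ge1/2$. We return the sign of the iterate with the fewest mistakes. It is described by the list of functions $x,y$ used so far. $\square$

We turn $H$ into an order by the pivoting method of Ailon, Charikar and Newman [1], with ties allowed. The running time argument follows [2].

**Lemma 2.5.** *Let $A\subset S$, and suppose that $H$ and $W_\pi$ differ on $e$ ordered pairs of distinct taxa of $A$. In expected time $\tilde O(s)$ we can find $\pi':A\to\mathbb Z$ with $O(d)$ values, such that $W_{\pi'}$ and $W_\pi$ differ on an expected number of $O(e+\nu s)$ pairs of $A$.*

*Proof.* Say that $a$ is above $b$ if $H(a,b)>H(b,a)$, and that they are tied if these values are equal. This relation disagrees with $\pi$ on at most $e$ unordered pairs. Choose a random pivot, form a class consisting of the pivot and the taxa tied with it, and recurse on the taxa above it and on those below it.

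Call a triple *inconsistent* if no order with ties agrees with the relation on its three pairs. For such a triple $\theta$, let $q_\theta$ be the probability that one of its members becomes the pivot while all three are in the same call. Every disagreement between the output and the relation arises from such an event, so their expected number is at most $\sum q_\theta$.

Given the event, each member of $\theta$ is the pivot with probability $1/3$. The other two members are neither both above nor both below the pivot, since $\theta$ is inconsistent. Hence their pair is settled in this call. A pair is settled only once, so the sum of $q_\theta/3$ over the triples containing a given pair is at most 1. Every inconsistent triple contains a pair on which the relation disagrees with $\pi$. Therefore $\sum q_\theta\le3e$.

In a call with $r$ taxa, at most $r/4$ taxa have $7r/8$ or more taxa below them. Indeed, among any $j$ taxa, one has at most $(j-1)/2$ of the others below it. The same holds for "above". Thus the size shrinks by a factor $7/8$ with probability at least $1/2$, and the expected number of evaluations of $H$ is $O(s\log s)$.

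Finally, cut each run of consecutive classes smaller than $\nu$ into groups with fewer than $2\nu$ taxa, all but the last having at least $\nu$ taxa. Merge each group into one class. This leaves at most $2d+1$ classes and changes at most $2\nu s$ pairs. $\square$

## 3 Proof of the main result

We use the constants

$$\delta=10^{-5},\qquad c_0=\delta^2/100,\qquad\rho=1-c_0,$$

and two sufficiently large constants $s_0$ and $t$. No implied constant depends on $t$ until $t$ is chosen at the end of Section 3.3.

Most of the work concerns a rooted problem. Let $U,Y$ be disjoint sets of taxa with $|Y|\ge c_0n$, and let $R$ be a rooting of $T$. We use $Y$ as an outgroup. The *reference label* of a tuple in $U^3\times Y$ is obtained from the triplet that $R$ displays on its first three taxa: the triplet $ab|u$ and the fourth taxon $y$ give $ab|uy$. A triple is *wrong* in a rooted tree if that tree and $R$ display different triplets on it.

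**Proposition 3.1.** *Suppose that, on $U^3\times Y$, the input differs by at most $k'$ edits from the design with its reference labels. There is a procedure $\mathrm{GROW}(U,Y)$, which knows neither $R$ nor $k'$ and runs in expected time $\tilde O(m)$, that returns a rooted tree on $U$ with an expected number of $O(\Gamma)$ wrong triples, where*

$$\Gamma=n^3(k'+\Lambda)/m.$$

Note that $p|Y|=\Theta(m/n^3)$ and $\nu n^2\le\Gamma$.

### 3.1 ANCHOR$(S,Y)$

This procedure looks for a set $Z\subset S$ inside a small clade and a large set $A\subset S$ outside it. It relies on how often two taxa fall on opposite sides of a quartet. This statistic is used in [20], and it is combined with semidefinite programming to find clades in [6].

We use the procedure in two settings. In the *rooted setting*, $S\subset U$ and $Y,R,k'$ are as above. In the *unrooted setting*, $S=Y=V$, the reference labels are the quartets of $T$, and $k'=k$. There we take $R$ to be a rooting with at least $n/3$ taxa on each side of the root. In both settings $s=|S|>s_0$.

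Let $D(a,b)=|\mathrm{cl}(a,b)\cap S|/s$ for distinct $a,b\in S$, and let $D(a,a)=0$. This is a metric. Call a label of $(a,b,u,v)$ *separating* if it is not $ab|uv$. Let $G(a,b)$ be the number of tuples in $\{a\}\times\{b\}\times S\times Y$ with a separating reference label, divided by $s|Y|$. Then

$$D(a,b)/3-\delta\le G(a,b)\le2D(a,b).\tag{1}$$

In the rooted setting this holds because $G=D-2/s$ off the diagonal. In the unrooted setting, the label is $ab|uv$ exactly when $u$ and $v$ lie in the same subtree hanging off the path from $a$ to $b$. This is the case if both are outside $\mathrm{cl}(a,b)$, which gives the upper bound. Each hanging subtree has at most $\max(1-D,2/3)\,n$ taxa, so $G\ge\min(D,1/3)-5/n$, which gives the lower bound.

Each of the $M$ input quartets on $S^3\times Y$ yields an *example* $(a_i,b_i,g_i)$. Here $a_i,b_i$ are its first two taxa, and $g_i\in\{0,1\}$ indicates whether it is separating. Put $\beta=\delta^3/100$. The procedure has three steps, of which the first is a weak regularity decomposition [13].

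1. Start with $f=0$, and apply Lemma 2.3 to $r_i=g_i-f(a_i,b_i)$ with $\omega=M$. As long as it returns a positive sum of at least $\beta^*M$, add $\beta^*x(a)y(b)$ to $f(a,b)$ and repeat.
2. Find sets $X,Z_0\subset S$ that maximize $\Psi_f(X,Z_0)=s^{-2}\sum_{a\in X,\,b\in Z_0}(3\delta-f(a,b))$.
3. Let $\hat g(v)$ be the number of examples $(v,z,1)$ with $z\in Z_0$, divided by $p|Z_0|s|Y|$. Return
$$Z=\{v\in S:\hat g(v)\le80\delta\},\qquad A=\{v\in S:\hat g(v)>700\delta\}.$$

The procedure *aborts* if $Z_0=\emptyset$, if $|Z|<c_0s$, or if $|S\setminus A|>s/10$.

Each round of step 1 lowers $\sum r_i^2$ by at least $(\beta^*)^2M$. Hence $\sum|r_i|\le M$ throughout, and there are at most $(\beta^*)^{-2}$ rounds. The functions $x,y$ divide $S$ into a constant number of cells, and by bilinearity the maximum in step 2 is attained on unions of cells. The running time is therefore $\tilde O(M+s)$.

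Let $\mu=ps^3|Y|$ and $\delta_1=\beta\beta^*/2$.

**Definition 2.** *The set $S$ is regular if the following hold for all $X,X'\subset S$.*

1. *The number of examples in $X\times X'$ is within $\delta_1\mu$ of $\mu|X||X'|/s^2$.*
2. *The number of these examples with $g_i=1$ is within $\delta_1\mu$ of $\mu s^{-2}\sum_{X\times X'}G$.*

*If $S$ is regular, a taxon $v\in S$ is bad when $\hat g(v)$ differs by more than $\delta$ from the average of $G(v,z)$ over $z\in Z_0$. If $S$ is not regular, all of its taxa are bad. The set of bad taxa is denoted by $B$.*

**Lemma 3.2.** *If $S$ is regular, then $|Z_0|\ge\delta^2s/24$, and $R$ has clades $C\subset C'$ such that:*

1. *$Z\setminus B\subset C$, $\ (A\setminus B)\cap C=\emptyset$, and $S\setminus(A\cup B)\subset C'$;*
2. *$|C'\cap S|\le s/20$;*
3. *every clade that properly contains $C$ has more than $300\delta s$ taxa of $S$.*

*Whether or not $S$ is regular, an abort implies $|B|\ge c_0s$.*

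*Proof.* We may assume that $S$ is regular, so $M\le2\mu$. When step 1 ends, the sum of the $r_i$ over any rectangle $X\times X'$ has absolute value at most $\beta M$. The coefficients of $f$ sum to at most $1/\beta^*$, and each product $xy$ is constant on each of four subrectangles. Regularity therefore gives

$$s^{-2}\Big|\sum_{X\times X'}(f-G)\Big|\le2\beta+\delta_1+4\delta_1/\beta^*\le\delta^3/16.$$

Some clade has between $\delta s/2$ and $\delta s$ taxa of $S$. By (1), using these taxa for both arguments gives $\Psi_G\ge\delta^3/4$. The sets found in step 2 thus satisfy $\Psi_G(X,Z_0)\ge\delta^3/8$. As $G\ge0$, this implies $|Z_0|\ge\delta^2s/24$. It also implies that for some $z^*\in X$, the average of $G(z^*,z)$ over $z\in Z_0$ is at most $3\delta$. By (1), the average of $D(z^*,z)$ is at most $12\delta$.

Put $h(v)=D(v,z^*)$. The triangle inequality and (1) show that every $v\in S\setminus B$ satisfies

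$$h(v)/3-6\delta\le\hat g(v)\le2h(v)+25\delta.$$

For such $v$, we get $h(v)\le258\delta$ if $v\in Z$, $h(v)>337\delta$ if $v\in A$, and $h(v)\le2118\delta<1/20$ if $v\notin A$. Let $C$ and $C'$ be the largest clades containing $z^*$ that have at most $300\delta s$ and at most $s/20$ taxa of $S$, respectively. The three properties follow.

At least half of $Z_0$ has $h\le24\delta$, and each such taxon is in $Z\cup B$. Hence $|Z|\ge\delta^2s/48-|B|$. Also $|S\setminus A|\le s/20+|B|$. These two inequalities prove the last assertion. $\square$

In the rooted setting we associate a true order $\pi$ with $S$. If $S$ is regular, apply (M) to the path from the top vertex of $C$ to the root, and add the at most $2\nu$ exceptional taxa of $S$ to $B$. Lemma 3.2 remains true. For $v\in S\setminus B$, let $\pi(v)$ be the position at which $v$ attaches to this path, counted upward, so that $\pi=0$ on $C$. In all cases put $\pi=0$ on $B$. Then $\pi$ has $O(d)$ values. For distinct $a,b,u\in S\setminus B$,

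$$R\text{ displays }ab|u\quad\text{if}\quad\pi(u)>\max(\pi(a),\pi(b))\quad\text{or}\quad\pi(a)=\pi(b)>\pi(u).\tag{2}$$

### 3.2 GROW$(U,Y)$

The procedure recursively divides $U$ into *clusters*, starting with $U$ itself. The outgroup $Y$ stays fixed. A cluster $S$ of size $s$ is processed as follows.

1. If $s\le s_0$, return a rooted tree on $S$ that conflicts with the fewest input quartets on $S^3\times Y$, reading the fourth taxon as the outgroup.
2. Otherwise, if $s\le n/\sqrt d$ or if ANCHOR$(S,Y)$ aborts, return the caterpillar on $S$ in the order of the taxon names.
3. The *box* of $S$ is the set of triples $(a,b,z)\in A\times A\times Z$ with $a\ne b$. A triple in the box is *stale* if it also lies in the box of an ancestor at least $t$ levels above $S$, and is *fresh* otherwise. Each input quartet on a tuple $(a,b,z,y)$ with $(a,b,z)$ fresh and $y\in Y$ gives a pair $(a,b)$. Label this pair $+1$ if the quartet is $bz|ay$, and $-1$ otherwise.
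4. Apply Lemma 2.4 to these pairs to obtain $H$, and then Lemma 2.5 to obtain $\pi':A\to\mathbb Z$.
5. Let $S_0$ consist of $S\setminus A$ and all $v\in A$ with $|\{u\in A:\pi'(u)\le\pi'(v)\}|\le s/2$. Let $S_1,\dots,S_r$ be the level sets of $\pi'$ on $S\setminus S_0$, in increasing order. Recurse on these *children*, and join their trees in the pattern $(\cdots((S_0,S_1),S_2),\dots,S_r)$.

A cluster that reaches step 3 is *split*, and the other clusters are *terminal*. We have $|S_0|\le0.6s$, and the other children lie in $A$. Hence every child has at most $\rho s$ taxa. There are therefore $O(\lambda)$ levels, and

$$\sum_S|S|^2=O(n^2).\tag{3}$$

On each level an input quartet belongs to at most one cluster. Freshness is tested by storing the first level at which its triple entered a box. The expected running time is thus $\tilde O(m)$.

We next check that Lemma 2.1 is available. A cluster has $O(d)$ children, so all clusters and the output tree are described by $O(n\lambda^2)$ bits. The trees $T,R$, the set $Y$, and all the objects $Z_0,Z,A,B,z^*,\pi,H$ require $n\lambda^{O(1)}$ further bits. Every family of sets of tuples used below, and every union of a subfamily, is determined by these data and $O(n)$ more bits. All these unions are therefore simple if $c$ is large enough. Sets belonging to different clusters on the same level are disjoint. We apply Lemma 2.1 once per level, and its additive terms total $O(\Lambda)$.

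### 3.3 Analysis

A subscript $S$ indicates the cluster to which an object belongs, and $s=|S|$ in all sums.

**Lemma 3.3.** *Summing over all calls to ANCHOR, we have $\sum_S|B_S|s^2=O(\Gamma)$. The same bound holds for a single call in the unrooted setting.*

*Proof.* The taxa added through (M) contribute $O(\nu n^2)$ by (3). For the other bad taxa, we show that the sum multiplied by $p|Y|$ is $O(k'+\Lambda)$.

An irregular cluster contributes $\mu_S$. Requiring distinct taxa changes the expected counts in Definition 2 by $O(\mu_S/s)$, which is at most $\delta_1\mu_S/3$ since $s>s_0$. So there are two possibilities.

- At least $\delta_1\mu_S/3$ edits lie in $S^3\times Y$. The maximal clusters of this kind are disjoint, so their values $\mu_S$ sum to $O(k')$. Their descendants add only a constant factor, because sizes decrease geometrically.
- For some $X,X'\subset S$, the set $X\times X'\times S\times Y$, or its subset with separating reference labels, has a design count that deviates from its mean by at least $\delta_1\mu_S/3$. This mean is at most $\mu_S$. By Lemma 2.1 with $\zeta=\delta_1/6$, the values $\mu_S$ of such clusters sum to $O(\ell)$ on each level.

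A bad taxon $v$ of a regular cluster contributes $ps^2|Y|$. Its count in step 3 of ANCHOR is off by more than $\delta p|Z_0|s|Y|=\Omega(ps^2|Y|)$. Again there are two possibilities.

- Edits account for at least half of this discrepancy. Then $ps^2|Y|=O(k_v)$, where $k_v$ is the total number of edits whose first taxon is $v$. The clusters containing $v$ shrink geometrically, so all these contributions of $v$ sum to $O(k_v)$. Moreover, $\sum_vk_v\le k'$.
- The design accounts for at least half of the discrepancy. The sets of tuples counted for different taxa $v$ on one level are disjoint, and each has mean at most $ps^2|Y|$. By Lemma 2.1 with a small constant $\zeta$, these contributions sum to $O(\ell)$ on each level. $\square$

For a split cluster $S$, let $e_S$ be the number of ordered pairs of distinct taxa of $A$ on which $H$ differs from $W_\pi$. Define $e'_S$ in the same way for $W_{\pi'}$. A triple of taxa is *decided* at the smallest cluster containing it. Let $E$ be the total number of wrong triples in the output.

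**Lemma 3.4.** $E=O\big(\Gamma+\sum_Se'_Ss\big)$.

*Proof.* Consider first the terminal clusters. In step 1, the chosen tree has no more conflicts than $R$ has. So the number of design tuples on which the chosen tree differs from $R$ is at most twice the number of edits in $S^3\times Y$. By Lemma 2.1, these clusters contain $O(\Gamma)$ wrong triples in total. The terminal clusters with $s\le n/\sqrt d$ contain at most $n^3/d\le\Gamma$ triples. The aborted clusters contain $O(\Gamma)$ triples by Lemmas 3.2 and 3.3.

It remains to show that $O(|B|s^2+e'_Ss)$ wrong triples are decided at a split cluster $S$. We may assume that $|B|\le s/10$, so $S$ is regular. Call $v\in S$ *misplaced* if $v\in C'\setminus(S_0\cup B)$. For such a taxon, more than $s/2$ taxa $u\in A$ have $\pi'(u)\le\pi'(v)$. At least $s/3$ of them are outside $C'\cup B$, and these have $\pi(u)>\pi(v)$. Hence at most $3e'_S/s$ taxa are misplaced.

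Now take a triple decided at $S$ that contains no bad taxon, no misplaced taxon, and no pair counted by $e'_S$. Let $v$ be a member in the highest child that the triple meets. Then $v\notin S_0$, and so $v\notin C'$. Another member $u$ in the same child has $\pi(u)=\pi(v)$. A member $u$ in a lower child has $\pi(u)<\pi(v)$: if $u\in A$ this follows from $\pi'(u)<\pi'(v)$, and otherwise it follows from $u\in C'$. By (2), step 5 gives the triple its correct triplet. Lemma 3.3 completes the proof. $\square$

Let $\chi_S$ be the number of stale triples in the box of $S$.

**Lemma 3.5.** $\sum_Se_Ss=O\big(t\Gamma+\sum_S\chi_S\big)$.

*Proof.* Call $(a,b,z,y)$ a *fresh tuple* of $S$ if $(a,b,z)$ is fresh in its box and $y\in Y$. Let $k_S$ and $M_S$ be the numbers of edits and of input quartets on these tuples. A tuple is fresh for at most $t$ clusters, so $\sum k_S\le tk'$ and $\sum M_S\le2tm$.

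Let $\mathcal B_S$ be the set of tuples in $S^3\times Y$ that contain a taxon of $B_S$. By Lemmas 2.1 and 3.3, $\sum N(\mathcal B_S)=O(k'+\Lambda)$. A fresh tuple outside $\mathcal B_S$ has $a,b\notin C$ and $z\in C$. By (2), its reference label is $bz|ay$ exactly when $W_\pi(a,b)=1$. Thus Lemma 2.4 applies with $\kappa=k_S+N(\mathcal B_S)$.

Let $\mathcal F_S$ be the set of fresh tuples with $H(a,b)\ne W_\pi(a,b)$. A design tuple in $\mathcal F_S$ was deleted, or lies in $\mathcal B_S$, or gives a pair that $H$ mislabels. Therefore

$$N(\mathcal F_S)\le9\big(k_S+N(\mathcal B_S)\big)+2M_S/d.$$

Summing and applying Lemma 2.1 gives $\sum p|\mathcal F_S|=O(t(k'+\Lambda))$. Finally, $e_S|Z|\le|\mathcal F_S|/|Y|+\chi_S$ and $|Z|\ge c_0s$. $\square$

The next lemma shows that many triples can become stale only if the output has many more wrong ones.

**Lemma 3.6.** $\sum_S\chi_S=O(\Gamma+\rho^tE)$.

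*Proof.* Let $t_0$ be the least integer with $\rho^{t_0}\le100\delta$, and take $t\ge t_0$. Charge each occurrence of a stale triple $(a,b,z)$ to an ancestor $S$, some $i\ge t$ levels above it, whose box contains it. The three taxa then lie in a common cluster of size at most $\rho^is$.

The charges to $S$ in which $a$ or $z$ belongs to $B_S$ number at most $\sum_i2|B_S|(\rho^is)^2$. By Lemma 3.3, these charges total $O(\Gamma)$.

Call $(a,z)\in(A_S\setminus B_S)\times(Z_S\setminus B_S)$ *persistent* if its taxa are still in one cluster $t_0$ levels below $S$. Let $P_S$ be the number of persistent pairs. The remaining charges to $S$ number at most $P_S\sum_{i\ge t}\rho^is=O(\rho^tP_Ss)$.

For a persistent pair we have $z\in C$ and $a\notin C$. By Lemma 3.2, $\mathrm{cl}(a,z)$ has more than $300\delta s$ taxa of $S$. The cluster containing $a,z$ that lies $t_0$ levels below $S$ has at most $100\delta s$ taxa. So at least $200\delta s$ taxa $u\in S\cap\mathrm{cl}(a,z)$ lie outside this cluster. For each of them, the output displays $az|u$ and $R$ does not.

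Such a wrong triple is decided fewer than $t_0$ levels below $S$. It therefore arises from at most $t_0$ clusters $S$, and from at most one persistent pair of each. Hence $200\delta\sum P_Ss\le t_0E$. $\square$

*Proof of Proposition 3.1.* The order $\pi$ of a cluster is determined before its pivots are drawn. By Lemma 2.5 and (3),

$$\mathbb E\sum_S e'_Ss=O\Big(\Gamma+\mathbb E\sum_S e_Ss\Big).$$

Lemmas 3.4, 3.5 and 3.6 now give

$$\mathbb E[E]\le K_1\big(t\Gamma+\rho^t\,\mathbb E[E]\big),$$

where $K_1$ does not depend on $t$. Choose $t\ge t_0$ with $K_1\rho^t\le1/2$. Then $\mathbb E[E]\le2K_1t\Gamma$. $\square$

### 3.4 Constructing an unrooted tree

It remains to supply the outgroups. One run of the algorithm consists of the following steps.

1. Call ANCHOR$(V,V)$ to obtain $Z$ and $A$. If it aborts, return a fixed caterpillar.
2. Let $R_1^*=\mathrm{GROW}(A,Z)$. By repeatedly passing to the larger child, find a clade $X$ of $R_1^*$ with $0.3n\le|X|\le0.6n$.
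3. Let $R_2^*=\mathrm{GROW}(V\setminus X,X)$.
4. Join the root of $R_2^*$ by an edge to the root of the subtree of $R_1^*$ on $X$, and return this tree $T^*$.

**Lemma 3.7.** *One run satisfies $\mathbb E[\mathrm{dist}(T,T^*)]=O((k+\Lambda)/m)$.*

*Proof.* Put $\Gamma_0=n^3(k+\Lambda)/m$. By Lemma 3.3, the bad set of step 1 satisfies $|B|n^2=O(\Gamma_0)$. The claim is trivial if $|B|\ge c_0n$. We may thus assume that $V$ is regular and that step 1 does not abort. Let $C\subset C'$ be given by Lemma 3.2.

Let $R_1$ be the rooting of $T$ on the edge above $C$. Then $V\setminus C'$ is a clade of $R_1$. On tuples of $A^3\times Z$ that avoid $B$, the reference labels of $R_1$ are the quartets of $T$. By Lemma 2.1, $O(k+\Lambda)$ design tuples meet $B$. So Proposition 3.1 applies to step 2 with $k'=O(k+\Lambda)$. Let $\Gamma_1$ be $\Gamma_0$ plus the number of wrong triples of $R_1^*$. Then $\mathbb E[\Gamma_1]=O(\Gamma_0)$.

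We first show that $X$ is nearly a clade of $R_1$. Take $x\in X\cap C'$, $x'\in X\setminus C'$ and $w\in A\setminus(X\cup C')$. Then $R_1^*$ displays $xx'|w$, whereas $R_1$ displays $x'w|x$. There are at least $n/4$ choices for each of $x'$ and $w$, so $|X\cap C'|=O(\Gamma_1/n^2)$.

Call a triple $\{x,x',w\}$ with $x,x'\in X$ and $w\notin X$ *crossing* if $R_1$ does not display $xx'|w$. If $w\in A$, a crossing triple is wrong in $R_1^*$. If $w\notin A\cup B$, then $w\in C'$, so a crossing triple must have $x$ or $x'$ in $C'$. At most $|B|n^2$ triples have $w\in B$. Altogether there are $O(\Gamma_1)$ crossing triples.

Choose $x^*\in X$ that lies in $O(\Gamma_1/n)$ crossing triples, and let $R_2$ be the rooting of $T$ on the pendant edge of $x^*$. Call a tuple $(w_1,w_2,w_3,x)\in(V\setminus X)^3\times X$ *exceptional* if some $\{x,x^*,w_i\}$ is crossing. The exceptional tuples form a simple set of size $O(\Gamma_1n)$. For any other tuple, either $x=x^*$ or the clade $\mathrm{cl}(x,x^*)$ of $R_1$ contains no $w_i$. Its quartet in $T$ is then its reference label under $R_2$. Hence Proposition 3.1 applies to step 3 with $k'=k+O(p\Gamma_1n+\ell)$, and the expected number of wrong triples of $R_2^*$ is $O(\Gamma_0)$.

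Now consider any four taxa. Suppose that at most one of them is in $X$. Then $T^*$ agrees with $T$ on them, unless they contain a wrong triple of $R_2^*$ or form an exceptional tuple. Suppose that at least two of them are in $X$, and that they contain no crossing triple. Then an edge of $T$ separates their members in $X$ from any others. So $T^*$ agrees with $T$ on them, unless they contain a wrong triple of $R_1^*$. The expected number of disagreements is therefore $O(\Gamma_0n)$. $\square$

*Proof of Theorem 1.1.* Stop a run, returning a fixed caterpillar, if it exceeds ten times the bound on its expected running time. By Lemma 3.7 and Markov's inequality, a run returns a tree at distance $O((k+\Lambda)/m)$ from $T$ with probability at least $1/2$. Perform $O(\log m)$ runs, and return the tree that violates the fewest input quartets. These numbers are computed in time $\tilde O(m)$ by lowest common ancestor queries.

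For every possible output $T'$, the tuples on which $T'$ and $T$ differ form a simple set. If $T'$ violates $\mathrm{viol}(T')$ input quartets, Lemma 2.1 gives

$$\mathrm{viol}(T')\le k+2m\,\mathrm{dist}(T,T')+O(\ell),\qquad m\,\mathrm{dist}(T,T')\le2\,\mathrm{viol}(T')+2k+O(\ell).$$

Thus the selected tree meets both bounds of the theorem whenever some run succeeds. This has probability at least $1-1/(2n)$.

Finally, Lemma 2.1 fails with probability at most $4^{-n}$ over the design and the random ordering of its sets. For all but a $2^{-n}$ fraction of the designs, it therefore fails with probability at most $2^{-n}$ over the ordering. $\square$

## 4 Lower bounds

### 4.1 The error rate

Both terms in Theorem 1.1 are necessary, apart from the logarithmic factor.

**Proposition 4.1.** *Suppose that $m=o(n^3)$ and $k+n\le m$. For every algorithm, there are a tree $T$ and a way of deleting at most $k$ sampled quartets for which the expected distance between $T$ and the output is $\Omega((k+n)/m)$.*

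*Proof.* Let $s=\lfloor c_2n\sqrt{(k+n)/m}\rfloor$ for a small constant $c_2$, and note that $s\to\infty$. Take a tree with $\lfloor n/s\rfloor$ pendant subtrees of $s$ taxa each, called groups. Permute the taxa of each group at random. Only quartets with at least three taxa in one group depend on these permutations. Their expected number in the sample is $O(ms^2/n^2)$, so with probability at least $1/2$ there are at most $(k+n)/500$ of them.

Delete $k$ of these quartets, or all of them if there are fewer, without regard to their topologies. The remaining ones involve at most $n/125$ taxa. Given the input, the other taxa of each group are exchangeable. By convexity, they form $\Omega(ns^2)$ triples within groups. Each such triple, together with any taxon outside its group, induces a conditionally uniform quartet. The expected distance is thus $\Omega(s^2/n^2)$. $\square$

### 4.2 The approximation factor

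An instance of 3-XOR on $q$ variables consists of independent uniform triples $\{a,b,u\}$ of variables, each with a sign $r$. In a *random* instance, the signs are independent and uniform. In a *planted* instance there is a hidden uniform $x\in\{\pm1\}^q$, and each sign independently equals $x_ax_bx_u$ with probability $3/4$. We use the following form of the sparse noisy parity assumption; see [3, 5].

**Hypothesis.** *No polynomial time algorithm distinguishes planted from random instances with $q^{1.4}$ triples, with an advantage that stays bounded away from zero.*

Random constraint satisfaction problems were used earlier to separate statistical from computational sample complexity in [10].

**Theorem 4.2.** *Assume the hypothesis, fix $1<\alpha<3$, and let $m=\lfloor n^\alpha\rfloor$. For some $\theta>0$, no randomized polynomial time algorithm has the following property. With probability $1-o(1)$ over the design, for every assignment of topologies, it returns with probability at least $1/2$ a tree that violates at most $1.001\cdot\mathrm{OPT}+n^{1+\theta}$ quartets.*

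*Proof.* We turn such an algorithm into a distinguisher. Let $\xi=\min(1/4,(\alpha-1)/2)$, and let $n$ be a multiple of $q$ with $n\sim q^{(2-\xi)/(3-\alpha)}$. Divide the taxa into $g=n/q$ groups of size $q$, and note that $g\to\infty$. Assign the given instance to a random group, and generate independent planted instances for the other groups.

Draw a design. Call one of its sets *special* for a group if exactly three of its taxa lie in that group. With high probability each group has $(1+o(1))M$ special sets, where $M=4q^{1+\xi}$, and only $o(gM)$ sets lie entirely within a group. Choose $\theta$ so that $gM\ge n^{1+2\theta}$. In each special set, replace the three taxa in the group by the next triple of that group's instance. This preserves the distribution of the design. If the triples run out, which has probability $o(1)$, answer "random".

Each special set receives a triplet, and its fourth taxon serves as the outgroup. To choose the triplet, divide the group into nearly equal thirds. If the triple has $a,b,u$ in the first, second and third of these, and has sign $r$, choose $ab|u$ with probability $(1+r)/3$. Otherwise choose one of the other two triplets uniformly. A triple that misses a third receives a uniform triplet. All remaining sets are labeled by a fixed tree $T_0$ in which the groups are pendant subtrees.

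Run the algorithm to obtain $T^*$. For each taxon $y$ outside a group, root $T^*$ at the pendant edge of $y$, and count the triplets of that group that are not displayed. The *cost* of the group is the minimum of these counts. Answer "planted" if the group holding the given instance has cost at most $0.664M$.

If the given instance is random, its triplets are independent and uniform. There are $2^{O(q\log q)}$ rooted trees on the group. By Hoeffding's inequality, with high probability each of them misses $(2/3-o(1))M$ triplets. So we answer "planted" with probability $o(1)$.

Suppose that the given instance is planted. Arrange each group as a rooted caterpillar with four blocks, from bottom to top:

1. the last third's variables with $x=-1$;
2. the other variables with $x=1$;
3. the last third's variables with $x=1$;
4. the other variables with $x=-1$.

For $a,b,u$ as above, this tree displays $ab|u$ exactly when $x_a=x_b=x_u=1$. If $I$ is the indicator of this event, the tree agrees with the chosen triplet with probability $1/3+r(I/2-1/6)$. With high probability $x$ is nearly balanced on each third, and this expression then has mean $1/3+1/32+o(1)$. A $2/9+o(1)$ fraction of the triples meet all thirds. Substituting these caterpillars into $T_0$ shows that, with high probability,

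$$\mathrm{OPT}\le\left(\frac23-\frac1{144}+o(1)\right)gM.$$

Given the triplets, the fourth taxa of the special sets are independent and uniform outside their groups. For a fixed tree, the expected number of violated special quartets is thus at least the sum of the costs of the groups. By Hoeffding's inequality and a union bound over all $2^{O(n\log n)}$ trees, with high probability every tree violates at least this sum minus $O(\sqrt{gMn\log n})=o(gM)$.

Hence, with probability at least $1/2-o(1)$, the costs for $T^*$ sum to at most $0.661gM$. In that event, more than a $0.0045$ fraction of the groups have cost at most $0.664M$. All $g$ instances are independent and identically distributed, so the position of the given instance is independent of the algorithm's input. We therefore answer "planted" with probability at least $0.002$, contradicting the hypothesis. $\square$

## 5 Discussion

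Theorem 1.1 and Proposition 4.1 determine, up to a logarithmic factor in the sampling term, how accurately a tree can be recovered from a sparse corrupted sample. They also show that near-linear time suffices. Randomness is needed only in the choice of the four-taxon sets, which is under the experimenter's control.

Several questions remain. Our constants are far too large for practice, and it would be useful to know the best factor attainable in Corollary 1.2. We do not know whether the additive term can be reduced to $O(n)$. For error-free inputs, one may further ask whether a tree satisfying every one of $Cn$ sampled quartets can be found in polynomial time when $C$ is a large constant. Our method cannot decide this, because short descriptions give no control over a set of $O(n)$ quartets.
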